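# Regret Bounds for Rank-One Adversaries under the Position-Based Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the position-based model (PBM), a click probability is the product of an item's attractiveness and a position's examination probability. Chen, Zhao and Li (2022) proved that adversarial PBM with $n$ items, $m$ positions and $T$ rounds has minimax regret $\Theta(m\sqrt{nT})$, but their adversary need not respect this product. We ask how far their bound can be improved when the adversary chooses both factors arbitrarily in every round. The known bounds for this problem are $\Omega(\sqrt{mnT})$ and $O(m\sqrt{nT})$, and we show that both are loose by a power of $m$. For $n\ge m^3$ and $T\ge n\sqrt m$, we achieve regret $O(m^{3/4}\sqrt{nT}\log m)$. A lower bound at $T=n\sqrt m$ shows that $3/4$ is the smallest exponent valid throughout this range. For $n$ polynomial in $m$, a Behrend-type construction forces regret $m^{2/3-o(1)}\sqrt{nT}$ at every horizon $T\ge n$.

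## Introduction

In online learning to rank (OLTR), a learner repeatedly places $m$ of $n$ items on a page and tries to collect clicks. PBM describes the user by two vectors: item $i$ is attractive with probability $\alpha_i$, and position $j$ is examined with probability $\beta_j$. A click requires both, so the matrix of click probabilities has rank one.

Tastes and browsing habits change. Chen, Zhao and Li (2022) therefore studied an adversarial version of PBM. They proved that follow-the-regularized-leader (FTRL) with Tsallis entropy has regret $O(m\sqrt{nT})$, and they gave a matching lower bound. Their adversary chooses an arbitrary click matrix, and their hard instance does not have rank one. Their motivation and experiments concern a more structured situation, where PBM holds in every round while $\alpha$ and $\beta$ change. We call this the *rank-one environment*.

It is not clear that this structure helps. An average of rank-one matrices can have full rank, and the mean matrix of their hard instance is such an average. The learner may still have to discover a separate best item for each position.

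We show that the structure helps through the joint law of the clicks. If item $i$ is clicked at one position and another item is clicked at position $j$, then $i$ would have been clicked at $j$ too. We turn this observation into an unbiased estimator that reduces the factor $m$ in the regret to $m^{3/4}$, up to a logarithm.

We then prove two lower bounds, in which the users make such inferences rare. The first uses users who seldom click, and it matches the upper bound up to $\log m$ at $T=n\sqrt m$. The second uses an arithmetic construction and holds for arbitrarily long horizons. It rules out the rate $\sqrt{mnT}$ even asymptotically. Table 1 summarizes the results.

| | Upper bound | Lower bound | Original model |
|---|---|---|---|
| Kale et al. (2010) | $O(m\sqrt{nT\log n})$ | – | Ordered slates |
| Audibert et al. (2014); Zimmert et al. (2019) | $O(m\sqrt{nT})$ | – | Semi-bandits |
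| Lattimore et al. (2018) | – | $\Omega(\sqrt{mnT})$ | Stochastic click models |
| Chen et al. (2022) | $O(m\sqrt{nT})$ | Does not apply | Arbitrary click matrices |
| This paper | $O(m^{3/4}\sqrt{nT}\log m)$ | $\Omega(mn)$ and $m^{2/3-o(1)}\sqrt{nT}$ | Rank-one environment |

*Table 1: Bounds for the rank-one environment when $m^3\le n\le m^{O(1)}$ and $T\ge n\sqrt m$. At $T=n\sqrt m$ we have $mn=m^{3/4}\sqrt{nT}$.*

**Related Work.** The closest work is Chen et al. (2022), whose adversarial model comes from Lattimore and Szepesvári (2020). Stochastic PBM was studied by Lagrée et al. (2016), Komiyama et al. (2017) and Lattimore et al. (2018). Rank-one bandits (Katariya et al. 2017) and matching bandits (Sentenac et al. 2021) assume a fixed mean matrix of rank one. Lykouris et al. (2020) assume rank one across arms and time. Here the assumption constrains each round separately.

Several of our tools are borrowed. Rao–Blackwellizing importance weights is standard (see Rowland et al. 2020), and the added log-barrier follows Bubeck et al. (2018). Our variance bound controls the overlap in a planted matching problem, a quantity studied for random weights by Ding et al. (2023). Its proof integrates over a sampling rate, as in the area theorems of coding theory (Méasson et al. 2009).

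Our lower bounds adapt the averaging argument of Auer et al. (2002) and Chen et al. (2022). The arithmetic construction combines rank-metric codes (Delsarte 1978; Gabidulin 1985) with the convexity idea of Behrend (1946). That idea was used to build induced matchings by Ruzsa and Szemerédi (1978) and Alon et al. (2012).

## Setting

Let $2\le m\le n$. A list $\sigma=(\sigma_1,\dots,\sigma_m)$ of distinct items is identified with the matrix $X\in\{0,1\}^{n\times m}$ whose ones are at $(\sigma_j,j)$. Let $\mathcal X$ be the set of lists. By Birkhoff's theorem, $\mathrm{Conv}(\mathcal X)$ consists of the nonnegative matrices with column sums $1$ and row sums at most $1$.

A *user* is a pair $(A,B)$, where $A\subseteq[n]$ is the set of attractive items and $B\subseteq[m]$ is the set of examined positions. Its click matrix $g$ is the indicator of $A\times B$.

In the rank-one environment, the adversary fixes $\alpha_t\in[0,1]^n$ and $\beta_t\in[0,1]^m$ for all $t\le T$ in advance. In round $t$, item $i$ joins $A_t$ with probability $\alpha_{t,i}$ and position $j$ joins $B_t$ with probability $\beta_{t,j}$, all independently. The learner plays $X_t\in\mathcal X$ and observes the entries of $g_t$ selected by $X_t$. Its regret is
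$$R(T)=\max_{x^*\in\mathcal X}\mathbb E\sum_{t=1}^T\langle x^*-X_t,g_t\rangle .$$
Let $R^*(n,m,T)$ be the minimax regret. Constant $(\alpha_t,\beta_t)$ gives stochastic PBM.

Every fixed sequence of users is a rank-one environment, and a maximum of expectations is at most the expected maximum. So it suffices to prove upper bounds for fixed users. For the same reason, lower bounds may use i.i.d. users from any distribution.

**Notations.** We write $e=(i,j)$ for an entry, and omit $t$ when discussing one round. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## Algorithm

Algorithm 1 uses the Tsallis regularizer of Chen et al. (2022) with an added log-barrier:
$$\Psi(x)=-\frac1\eta\sum_e\sqrt{x_e}-16\sum_e\ln x_e,\qquad \eta=\frac{m^{1/4}}{\sqrt{T\ln m}} .$$
The improvement comes from the sampling rule and the estimator.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute $x_t=\arg\max_{x\in\mathrm{Conv}(\mathcal X)}\langle x,\sum_{s<t}\hat g_s\rangle-\Psi(x)$.
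> 2. Draw $X_t$ with mean $x_t$ by the sampling rule below.
> 3. Observe the clicks and compute the estimator $\hat g_t$ below.

### Sampling

We would like to fill the positions independently. This is possible for items that are unlikely to be drawn twice, so we first identify such items.

Let $x=x_t$ and $\delta=1/(8m)$. Start with $\mathcal L=[n]$ and write $\lambda_j=\sum_{i\in\mathcal L}x_{ij}$. While some $i\in\mathcal L$ satisfies
$$\sum_j\frac{x_{ij}}{\lambda_j+1/m}>\delta,$$
delete it and update the $\lambda_j$. The remaining items are *light* and the deleted items are *heavy*. Position $j$ is *active* if $\lambda_j\ge1/m$ at the end. For light $i$ and active $j$, put $w_{ij}=x_{ij}/\lambda_j$.

Draw a list $X^0$ with mean $x$. Let $J$ be the set of active positions where $X^0$ has a light item. Independently redraw the item at each $j\in J$ from the distribution $w_{\cdot j}$, and call the result $X^1$. An active $j$ lies in $J$ with probability $\lambda_j$, so $\mathbb EX^1=x$.

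Let $\mathcal V$ be the event that $X^1$ repeats no item and an independent fair coin shows heads. On $\mathcal V$, play $X^1$. Otherwise play a fresh list with mean $\mathbb E[X^1\mid\mathcal V^c]$. The played list then has mean $x$. Put $y=\mathbb E[X^1\mathbf 1_{\mathcal V}]$.

**Lemma 1.** *There are at most $8m^2\ln(m+1)$ heavy items. The matrix $\mathbb E[X^1\mid\mathcal V^c]$ lies in $\mathrm{Conv}(\mathcal X)$. For light $i$ and active $j$, we have $y_{ij}\ge x_{ij}/4$.*

The proof is in Appendix D.

### Estimation

Let $L=\lceil2\log_2m\rceil$ and $\xi_l=2^{l-1}/(mn)$. For $l\in[L]$, define the *level*
$$\Lambda_l=\{(i,j): i\text{ light},\ j\text{ active},\ \xi_l<x_{ij}\le2\xi_l\}.$$
For an entry in no level, use the usual estimator $\hat g_e=X_eg_e/x_e$.

For the other entries, draw $\tau$ uniformly from $[0,1]$ and mark each position independently with probability $\tau$. Let $F_l$ be the set of $e\in\Lambda_l$ with $X^1_e=g_e=1$ whose position is marked. On $\mathcal V$, the set $F_l$ is a matching that the learner observes. Let $I_l$ be its items and $S_l$ its positions.

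Consider a random perfect matching of $I_l$ to $S_l$ inside $\Lambda_l$, chosen with probability proportional to the product of its weights $w_e$. Let $q_e$ be the probability that it contains $e$, and set
$$\hat g_e=\frac{2q_e}{y_e}\mathbf 1_{\mathcal V}\qquad(e\in\Lambda_l).$$
This shares the credit for the observed clicks among all pairings of the same items and positions. The $q_e$ are ratios of permanents, and we do not claim a running time polynomial in $m$.

## Regret Analysis

This section states the upper bound and the two lower bounds, and proves the variance estimate behind the former.

### Upper Bound

**Theorem 1.** *Let $n\ge m^3$. In every rank-one environment, Algorithm 1 satisfies*
$$R(T)=O\Big(m^{3/4}\sqrt{nT\log m}+mn\log(2+T/n)\Big).$$
*In particular, $R(T)=O(m^{3/4}\sqrt{nT}\log m)$ for $T\ge n\sqrt m$.*

The hard instance of Chen et al. (2022) has mean clicks $\frac12+\Delta\mathbf 1\{i=u_j\}$ for a hidden list $u$. These means also arise from i.i.d. users. Give every attraction and examination indicator mean $2^{-1/2}$, with covariance $\Delta$ between item $u_j$ and position $j$, and make them otherwise independent. Theorem 1 covers these users, so the improvement does not come from excluding those mean matrices.

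The theorem follows from standard FTRL analysis (Appendix B) and the next lemma. With the usual estimator, the sum in the lemma can be as large as $m\sqrt n$.

**Lemma 2.** *Let $n\ge m^3$. For every user and every $x\in\mathrm{Conv}(\mathcal X)$ with positive entries, we have $\mathbb E\hat g=g$, $0\le\hat g_e\le8/x_e$, and*
$$\sum_ex_e^{3/2}\,\mathbb E\hat g_e^2=O(\sqrt{mn}\log m).$$

The main step is to show that the $q_e$ are spread out. Lemma 3 does this for arbitrary weights. Its proof is in Appendix A.

**Lemma 3.** *Let $v$ be a nonnegative matrix with row sums $r_i$ and column sums $c_j\le1$. Draw $\tau$ uniformly from $[0,1]$. Given $\tau$, each column $j$ independently selects entry $(i,j)$ with probability $\tau v_{ij}$, and nothing with probability $1-\tau c_j$. Let $F$ be the set of selected entries. Then*
$$\mathbb E\sum_{e\in F}\frac{v_e\operatorname{per}(F\setminus e)}{\operatorname{per}(F)}\le15\sum_{v_{ij}>0}\frac{v_{ij}^{3/2}}{\sqrt{r_ic_j}} .$$
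*Here $\operatorname{per}(\{(i_1,j_1),\dots,(i_k,j_k)\})$ is the permanent of $(v_{i_aj_b})_{a,b\le k}$, in which rows may repeat, and $\operatorname{per}(\emptyset)=1$.*

*Proof of Lemma 2.* The range of $\hat g_e$ follows from Lemma 1.

An entry in no level has an unbiased estimator and contributes at most $\sqrt{x_e}$ to the sum. There are four kinds of such entries.

- Heavy rows contribute at most $m\sqrt{8m^2\ln(m+1)}\le\sqrt{8mn\ln(m+1)}$, by Cauchy–Schwarz in each column.
- Light rows in inactive columns contribute at most $m\sqrt{n/m}=\sqrt{mn}$, in the same way.
- Entries with $x_e\le1/(mn)$ contribute at most $\sqrt{mn}$.
- Entries with $x_e>m/n$ contribute at most $\sqrt{n/m}\sum_ex_e=\sqrt{mn}$.

Now fix a level $l$. Condition on $X^0$, the coin, $\tau$, the marks, the set $S_l$, the multiset $I_l$, and the columns of $X^1$ outside $S_l$. These determine whether $\mathcal V$ holds.

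Since $I_l\subseteq A$ and $S_l\subseteq B$, *every* pair in $I_l\times S_l$ would be clicked. Hence, on $\mathcal V$, the possible values of $F_l$ are exactly the perfect matchings of $I_l$ to $S_l$ inside $\Lambda_l$. The redraws are independent, so their probabilities are proportional to $\prod w_e$. Thus $q_e$ is the conditional probability that $e\in F_l$, and
$$\mathbb E[q_e\mathbf 1_{\mathcal V}]=\mathbb P(e\in F_l,\mathcal V)=\frac{g_ey_e}2,\qquad \mathbb E[q_e^2\mathbf 1_{\mathcal V}]=\mathbb E[q_e\mathbf 1\{e\in F_l\}\mathbf 1_{\mathcal V}].$$
The first identity gives unbiasedness.

Given $X^0$ alone, $F_l$ has the law of $F$ in Lemma 3, where $v_e=w_e$ on $\Lambda_l\cap(A\times(B\cap J))$ and $v_e=0$ elsewhere. On $\mathcal V$, each $e\in F_l$ has $q_e=v_e\operatorname{per}(F_l\setminus e)/\operatorname{per}(F_l)$. Substitute this into the second identity and drop $\mathbf 1_{\mathcal V}$. Using $y_e\ge x_e/4$ and $v_{ij}\le2\xi_l/\lambda_j$, we get
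$$\begin{aligned}\sum_{e\in\Lambda_l}x_e^{3/2}\mathbb E\hat g_e^2&\le\frac{64}{\sqrt{\xi_l}}\sum_{e\in\Lambda_l}\mathbb E[q_e^2\mathbf 1_{\mathcal V}]\le960\sqrt2\;\mathbb E\sum_{v_{ij}>0}\frac{v_{ij}}{\sqrt{r_ic_j\lambda_j}}\\&\le960\sqrt2\;\mathbb E\sqrt{n\sum_{j\in J}\frac1{\lambda_j}}\le1400\sqrt{mn}.\end{aligned}$$
The third inequality is Cauchy–Schwarz. The fourth uses Jensen's inequality and $\mathbb P(j\in J)=\lambda_j$ for active $j$. Summing over the $L$ levels completes the proof. ∎

### Lower Bounds

Both lower bounds are proved in Appendix C, and both use i.i.d. users.

**Theorem 2.** *If $n\ge\max\{2m,8\}$, then for every $T$,*
$$R^*(n,m,T)\ge\frac1{2400}\min\big\{mT,\ (mT)^{2/3}n^{1/3},\ mn\big\}.$$

For $T\ge n\sqrt m$ the minimum equals $mn$. So for $n\ge m^3$ and $T=\lceil n\sqrt m\rceil$, Theorems 1 and 2 determine the minimax regret up to $O(\log m)$. In particular, the second bound of Theorem 1 fails with any exponent below $3/4$.

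Theorem 2 stops growing with $T$, so it leaves open a rate of $\sqrt{mnT}$ after an initial learning period. The next theorem excludes this.

**Theorem 3.** *Fix $C\ge2$. As $m\to\infty$, uniformly over $m^2\le n\le m^C$ and $T\ge n$,*
$$R^*(n,m,T)\ge m^{2/3-o(1)}\sqrt{nT}.$$

*Proof sketch.* We ignore factors $m^{o(1)}$. Positions are lattice points, each repeated $m^{1/3}$ times, and items are affine subspaces. Each point lies on $nm^{-1/3}$ subspaces, one of which is slightly better there than the rest. Background users penalize placing a subspace at a point outside it.

An informative user examines points of a paraboloid and likes subspaces tangent to it. A liked subspace meets the examined set in at most one point, so useful inferences arise only among copies of that point. The subspaces come from a rank-metric code, which makes their tangency events nearly pairwise independent. However the learner fills the copies with subspaces through that point, a click is accompanied by only a few others there on average.

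Each position therefore behaves like a bandit with $nm^{-1/3}$ arms and reward variance $m^{-1/3}$. The $m$ positions together cost $m\sqrt{nm^{-2/3}T}=m^{2/3}\sqrt{nT}$.

## Conclusions

Requiring every user to follow PBM lowers adversarial regret by a power of $m$, but not to $\sqrt{mnT}$. For $m^3\le n\le m^{O(1)}$, our bounds agree up to $\log m$ at $T=n\sqrt m$, and up to $m^{1/12+o(1)}$ at all longer horizons.

We have not determined the exponent as $T\to\infty$, which lies between $2/3$ and $3/4$. Matching bounds for $n<m^3$ or $T<n\sqrt m$ also remain open in general. Our lower bounds let the order of the examination probabilities change between rounds, as it does in one experiment of Chen et al. (2022). They do not cover adversaries that keep this order fixed.

## A. Proof of Lemma 3

Discard zero rows and columns. All sums over $e=(i,j)$ are restricted to $v_e>0$. Write $\mathbb E_\tau$ for expectation given $\tau$, and put $\Sigma=\sum_ev_e^{3/2}/\sqrt{r_ic_j}$.

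The permanent of a selection depends only on its multiset $I$ of rows and its set $S$ of columns. Let $I_i$ be the multiplicity of $i$, and let $I!=\prod_iI_i!$. Given $\tau$, the selections made by a set $W$ of columns have the law
$$P_W(I,S)=\tau^{|S|}\frac{\operatorname{per}(I,S)}{I!}\prod_{j\in W\setminus S}(1-\tau c_j).\tag{1}$$
Let $F^{-j}$ be the part of $F$ outside column $j$, and define
$$Y_e=\frac{\operatorname{per}(F^{-j}\cup e)}{\operatorname{per}(F^{-j})},\qquad\bar Y_e=v_e+\tau r_ic_j .$$
We bound the mean of $Y_e$ from above and the average of $\ln Y_e$ from below. Together these show that $Y_e$ is rarely small.

**Step 1: the mean.** Expanding along the added row and column gives
$$\operatorname{per}(I+i,S+j)=v_{ij}\operatorname{per}(I,S)+\sum_{i':I_{i'}>0}\ \sum_{j'\in S}I_{i'}v_{i'j}v_{ij'}\operatorname{per}(I-i',S-j').$$
In particular $Y_e\ge v_e$. Let $W$ contain all columns except $j$, and multiply the identity by $P_W(I,S)/\operatorname{per}(I,S)$. By (1), the $(i',j')$ term becomes
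$$\tau v_{i'j}v_{ij'}P_{W\setminus j'}(I-i',S-j').$$
Its sum over the pairs $(I,S)$ of positive probability is at most $\tau v_{i'j}v_{ij'}$. Summing over $i'$ and $j'$ gives
$$\mathbb E_\tau Y_e\le\bar Y_e.\tag{2}$$

**Step 2: the logarithm.** Differentiating the product law one column at a time gives
$$\frac{d}{d\tau}\mathbb E_\tau\ln\operatorname{per}(F)=\sum_ev_e\,\mathbb E_\tau\ln Y_e .$$
Also $\mathbb E_0\ln\operatorname{per}(F)=0$.

At $\tau=1$, the law of $I$ given $S$ is $\operatorname{per}(I,S)/(I!\prod_{j\in S}c_j)$. Its relative entropy with respect to the Poisson law $\prod_i\exp(-r_i)\,r_i^{I_i}/I_i!$ is nonnegative. Averaging over $S$, and using $\mathbb P_1(j\in S)=c_j$ and $\mathbb E_1I_i=r_i$, gives
$$\mathbb E_1\ln\operatorname{per}(F)\ge\sum_jc_j\ln c_j+\sum_i(r_i\ln r_i-r_i)=\sum_ev_e\big(\ln(r_ic_j)-1\big).$$
Since $\int_0^1\ln\tau\,d\tau=-1$, it follows that
$$\int_0^1\sum_ev_e\,\mathbb E_\tau\ln Y_e\,d\tau\ge\int_0^1\sum_ev_e\ln(\tau r_ic_j)\,d\tau.\tag{3}$$

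**Step 3: the lower tail.** The function $\phi(z)=z-1-\ln z$ is nonnegative, and exceeds $1/6$ for $z\le1/2$. By (2), $\mathbb E_\tau\phi(Y_e/\bar Y_e)\le\ln\bar Y_e-\mathbb E_\tau\ln Y_e$. Using (3) and $\ln(1+z)\le\sqrt z$, we obtain
$$\int_0^1\sum_ev_e\,\mathbb P_\tau(Y_e\le\bar Y_e/2)\,d\tau\le6\sum_ev_e\int_0^1\ln\Big(1+\frac{v_e}{\tau r_ic_j}\Big)d\tau\le12\Sigma .$$

Given $\tau$, the event $e\in F$ is independent of $Y_e$. So the left side of the lemma equals $\int_0^1\sum_e\tau v_e\mathbb E_\tau[v_e/Y_e]\,d\tau$. We always have $v_e/Y_e\le1$. When $Y_e>\bar Y_e/2$, we also have
$$\frac{v_e}{Y_e}\le\sqrt{\frac{v_e}{Y_e}}\le\sqrt{\frac{2v_e}{\tau r_ic_j}}.$$
The left side is therefore at most $(12+2\sqrt2)\Sigma\le15\Sigma$. ∎

## B. Proof of Theorem 1

If $T\le n$, the regret is at most $mn$. Assume $T>n$ and fix the users.

We use the standard FTRL inequality (Lattimore and Szepesvári 2020, Chapter 28). With $D_\Psi$ the Bregman divergence, every $z\in\mathrm{Conv}(\mathcal X)$ with positive entries satisfies
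$$\sum_t\langle z-x_t,\hat g_t\rangle\le\Psi(z)-\Psi(x_1)+\sum_t\Big(\langle x_{t+1}-x_t,\hat g_t\rangle-D_\Psi(x_{t+1},x_t)\Big).$$

**Regularization penalty term.** By symmetry, every entry of $x_1$ is $1/n$. Take $z=(1-n/T)x^*+(n/T)x_1$. Then
$$\sum_t\langle x^*-z,g_t\rangle\le mn,\qquad\Psi(z)-\Psi(x_1)\le\frac{m\sqrt n}\eta+16mn\ln\frac Tn .$$

**Stability term.** Let $\psi(s)=-\sqrt s/\eta-16\ln s$. Fix a coordinate with value $x>0$ and estimate $0\le\hat g\le8/x$. The function $s\mapsto(s-x)\hat g-D_\psi(s,x)$ is concave. Its maximizer lies in $[x,2x]$, because $\psi'(2x)-\psi'(x)\ge8/x$. On this interval $\psi''\ge(2x)^{-3/2}/(4\eta)$, so the maximum is at most
$$2\eta(2x)^{3/2}\hat g^2\le6\eta x^{3/2}\hat g^2 .$$

Given the past, $X_t$ has mean $x_t$ and $\hat g_t$ has mean $g_t$. Taking expectations and applying Lemma 2 gives
$$R(T)\le mn+16mn\ln\frac Tn+\frac{m\sqrt n}\eta+O(\eta T\sqrt{mn}\log m).$$
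Substituting $\eta$ proves the first claim. For the second, write $T=sn\sqrt m$ with $s\ge1$. Then $mn\log(2+T/n)=O(mn\sqrt s\log m)$, and $mn\sqrt s=m^{3/4}\sqrt{nT}$. ∎

## C. Lower Bounds

### C.1 A planting lemma

Both proofs use the following ingredients:

- a bipartite graph $G\subseteq[n]\times[m]$ in which every position has exactly $D\ge\max\{2m,8\}$ neighbors;
- a random pair of sets $\bar A\subseteq[n]$ and $\bar B\subseteq[m]$;
- numbers $0<\kappa\le1/2$, $0<\epsilon\le\kappa/4$ and $0<\theta\le1$.

A *planting* $u$ assigns to each position $j$ either a neighbor $u_j$ or the symbol $\emptyset$, with no item used twice. Under our prior, the probability of $u$ is proportional to $D^{-|\{j:u_j\ne\emptyset\}|}$.

A *planted user* is generated as follows. Draw independent $\mathrm{Ber}(\kappa)$ bits $a_i$ for the items. Independently for each position with $u_j\ne\emptyset$, set $b_j=a_{u_j}$ with probability $\epsilon/(\kappa(1-\kappa))$. Let all other $b_j$ be fresh $\mathrm{Ber}(\kappa)$ bits. Then
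$$\mathbb P(a_i=b_j=1)=\kappa^2+\epsilon\mathbf 1\{i=u_j\}.\tag{4}$$
Draw $(\bar A,\bar B)$ independently of the bits, and put $A=\{i\in\bar A:a_i=1\}$ and $B=\{j\in\bar B:b_j=1\}$.

Given $u$, each round independently has a planted user with probability $\theta$. Otherwise it has a *background user*, whose law does not depend on $u$.

In a round with a planted user and list $\sigma$, call an edge $(i,j)\in G$ *exposed* if all of the following hold:

- $(i,j)\in\bar A\times\bar B$;
- $i=\sigma_{j'}$ for some position $j'$;
- either $j'=j$ or $(\sigma_j,j')\in A\times B$.

Let $\Xi$ count exposures over all edges and rounds. Let $M$ count the pairs $(t,j)$ such that $u_j\ne\emptyset$ and $u_j$ is not shown at position $j$ in round $t$.

**Lemma 4.** *Let $K=9\epsilon^2/(\kappa^2+\epsilon)$. For every learner, averaging over the prior,*
$$\mathbb EM\ge\frac{mT}6-\frac{KT}{2D}\,\mathbb E\Xi .$$

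*Proof.* Fix $j$ and the other coordinates $u_{-j}$. Let $d$ be the number of neighbors of $j$ not used by $u_{-j}$, so $4\le D/2\le d\le D$. Let $\mathbb P_0$ be the law of the interaction when $u_j=\emptyset$, and $\mathbb P_i$ its law when $u_j$ is the unused neighbor $i$. Their conditional prior weights are $D/(D+d)$ and $1/(D+d)$.

Under both laws, the pair $(a_i,b_j)$ is independent of the other randomness in the round and has $\mathrm{Ber}(\kappa)$ marginals. Each of its four probabilities differs by $\epsilon$ between the laws. Under $\mathbb P_i$, the value $(1,1)$ has probability $\kappa^2+\epsilon\le3\kappa/4$. The other values have probabilities at least $\kappa/4$, $\kappa/4$ and $\kappa/2$. Bounding relative entropy by $\chi^2$, the divergence of the pair is at most
$$\epsilon^2\Big(\frac1{\kappa^2+\epsilon}+\frac{10}\kappa\Big)\le K .$$

Whether $(i,j)$ is exposed is determined by the list and the other randomness. If it is not exposed, the clicks depend on at most one of $a_i$ and $b_j$, so their conditional law is the same under $\mathbb P_0$ and $\mathbb P_i$. Data processing and the chain rule give
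$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le K\,\mathbb E_0\Xi_{ij},$$
where $\Xi_{ij}$ counts the exposures of $(i,j)$.

Let $T_{ij}$ count the rounds with item $i$ at position $j$. Pinsker's inequality and $\sqrt{z/2}\le1/4+z/2$ give
$$\mathbb E_iT_{ij}\le\mathbb E_0T_{ij}+\frac T4+\frac{KT}2\mathbb E_0\Xi_{ij}.$$
Put $\Xi_j=\sum_{i:(i,j)\in G}\Xi_{ij}$. Sum over the $d$ unused neighbors, using $\sum_iT_{ij}\le T\le dT/4$, to get
$$\frac1{D+d}\sum_i\mathbb E_i[T-T_{ij}]\ge\frac{dT}{2(D+d)}-\frac{KT\,\mathbb E_0\Xi_j}{2(D+d)}\ge\frac T6-\frac{KT}{2D}\mathbb E[\Xi_j\mid u_{-j}].$$
The left side is the expected contribution of position $j$ to $M$, given $u_{-j}$. Average over $u_{-j}$ and sum over $j$. ∎

### C.2 Proof of Theorem 2

Take $G$ complete, so that $D=n$. Let $\theta=1$, $(\bar A,\bar B)=([n],[m])$, and
$$\kappa=\frac1{50}\min\Big\{1,\Big(\frac n{mT}\Big)^{1/3},\frac nT\Big\},\qquad\epsilon=\frac\kappa4 .$$
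Then $K\le9\kappa/4$.

In one round, the expected number of exposed edges at position $j$ is
$$1+\sum_{j'\ne j}\mathbb P(a_{\sigma_j}=b_{j'}=1)\le2+m\kappa^2 ,$$
by (4) and because $\sigma_j$ is planted at no more than one position. Lemma 4 gives
$$\mathbb EM\ge mT\Big(\frac16-\frac{9T}{8n}(2\kappa+m\kappa^3)\Big)\ge mT\Big(\frac16-\frac{27}{400}\Big)\ge\frac{mT}{12}.$$
Every planting extends to a list. By (4), the average regret against that list is $\epsilon\,\mathbb EM\ge\kappa mT/48$, which is the claimed bound. ∎

### C.3 Proof of Theorem 3

**Parameters.** Take $m$ large in terms of $C$, and set
$$k=\lceil(\log_2m)^{2/3}\rceil,\qquad h=\lfloor m^{1/(3k)}\rfloor,\qquad s=\lceil(\log_2n)/k\rceil .$$
Both $s$ and $\log h$ are $O_C((\log m)^{1/3})$, so $s<k$. Define the integer boxes
$$H=\{0,\dots,h-1\}^k,\qquad Z=\{-kh,\dots,kh\}^k,\qquad\mathcal N=\{-4k^3h^2,\dots,4k^3h^2\},$$
and the numbers
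$$D=\Big\lfloor\frac n{|Z|}\Big\rfloor,\quad\ell=\Big\lceil\frac m{h^{2k}}\Big\rceil,\quad\rho=\frac1{|Z||\mathcal N|},\quad\Gamma=1+\ell h^{s-k},\quad Q=k^3(k+2)^2h^2 .$$
Since $(3k)^k$ and $h^s$ are $m^{o(1)}$,
$$h^k,\ \ell,\ \rho^{-1}=m^{1/3+o(1)},\qquad D=nm^{-1/3+o(1)},\qquad\Gamma,\ Q=m^{o(1)}.\tag{5}$$
In particular $D\ge\max\{2m,8\}$.

**The graph.** Choose a set $\mathcal U$ of $D$ matrices in $\{0,1\}^{k\times k}$ whose pairwise differences have real rank at least $k-s$. To obtain it, represent the $\mathbb F_2$-linear maps $\zeta\mapsto\sum_{r=0}^sc_r\zeta^{2^r}$ on $\mathbb F_{2^k}$ in a fixed basis. There are $2^{k(s+1)}\ge D$ coefficient vectors. A nonzero polynomial of this form has at most $2^s$ roots, so each difference has rank at least $k-s$ modulo $2$. An odd minor is nonzero, so the same bound holds over the reals.

Identify $D|Z|$ of the items with the pairs $(U,\omega)\in\mathcal U\times Z$. The other items have no edges and are never attractive. Give each position a label $(p,q)\in H\times H$, using each label at most $\ell$ times. Join $(U,\omega)$ to a position labeled $(p,q)$ when
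$$q=Up+\omega .$$
Since $q-Up\in Z$ for every $U$, each position has exactly $D$ neighbors.

**The planted users.** Draw $(\mu,z,\nu)$ uniformly from $H\times Z\times\mathcal N$, and define
$$\begin{aligned}f(p,q)&=\|p-z\|^2-2\langle\mu,q\rangle,\\ f'(U,\omega)&=-\|U^\top\mu\|^2-2\langle U^\top\mu,z\rangle-2\langle\mu,\omega\rangle .\end{aligned}$$
Let $\bar A$ be the items with $f'=\nu$, and $\bar B$ the positions with $f=\nu$. On every edge,
$$f(p,q)-f'(U,\omega)=\|p-z-U^\top\mu\|^2 .$$
Hence an edge lies in $\bar A\times\bar B$ if and only if $z=p-U^\top\mu$ and $\nu=f(p,q)$. This has three consequences.

- **(P1)** Each edge lies in $\bar A\times\bar B$ with probability exactly $\rho$, even conditionally on $\mu$. Indeed, the required $z$ and $\nu$ are unique and belong to $Z$ and $\mathcal N$.
- **(P2)** The neighbors in $\bar B$ of an item in $\bar A$ all have the same label, namely $p=z+U^\top\mu$ and $q=Up+\omega$.
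- **(P3)** Two edges with different items and the same position label both lie in $\bar A\times\bar B$ with probability at most $\rho h^{s-k}$.

To prove (P3), note that the two matrices $U,U'$ differ, since $U$ and the label determine $\omega$. The joint event requires $(U-U')^\top\mu=0$. This determines at least $k-s$ coordinates of $\mu$ from the others, so it has probability at most $h^{s-k}$. Now apply (P1) given $\mu$.

**The background users.** For an item $i=(U,\omega)$ and a position $j$ labeled $(p,q)$, each coordinate of $(q-Up-\omega)/(kh)$ is a sum of $k+2$ products $\varphi(i)\chi(j)$ with $|\varphi|,|\chi|\le1$. Expanding the squares writes $\|q-Up-\omega\|^2/Q$ as the average of $k(k+2)^2$ products of this kind.

Choose one of these products and a sign $\varsigma$ uniformly at random. Draw a PBM user with
$$\alpha_i=\frac{1+\varsigma\varphi(i)}2,\qquad\beta_j=\frac{1-\varsigma\chi(j)}2 .$$
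Its mean click at $(i,j)$ is $\frac14-\|q-Up-\omega\|^2/(4Q)$. So edges have mean $\frac14$, and all non-edges have mean at most $\frac14-\frac1{4Q}$.

Take $\kappa=1/2$ and $\theta=1/(8Q)$. By (4) and (P1), an edge has overall mean
$$\frac{1-\theta}4+\frac{\theta\rho}4+\theta\rho\epsilon\,\mathbf 1\{i=u_j\}.$$
A non-edge has overall mean at most $(1-\theta)(\frac14-2\theta)+\frac\theta4\le\frac{1-\theta}4-\theta$.

Since $D\ge m$, every planting extends greedily to a list of edges. Let $N$ count the non-edges displayed over all rounds. The average regret $\bar R$ against that list satisfies
$$\bar R\ge\theta\rho\epsilon\,\mathbb EM+\theta\,\mathbb EN.\tag{6}$$

**Counting exposures.** Fix a round and its list $\sigma$. An exposed edge has the form $(\sigma_{j'},j)$, where both $(\sigma_{j'},j')$ and $(\sigma_j,j)$ lie in $\bar A\times\bar B$. There are three cases.

1. The pair $(\sigma_{j'},j')$ is a non-edge. By (P2), each such $j'$ allows at most $\ell$ choices of $j$.
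2. The pair $(\sigma_{j'},j')$ is an edge and $(\sigma_j,j)$ is not. By (P2), $j$ and $j'$ share a label, so each such $j$ allows at most $\ell$ choices of $j'$.
3. Both pairs are edges. Again $j$ and $j'$ share a label. In expectation, the terms $j=j'$ contribute at most $m\rho$ by (P1). The terms $j\ne j'$ contribute at most $m\ell\rho h^{s-k}$ by (P3), because a list has distinct items.

Summing over rounds gives
$$\mathbb E\Xi\le mT\rho\Gamma+2\ell\,\mathbb EN.\tag{7}$$

**Conclusion.** First suppose $T\ge T_0:=D\ell^2/\rho$. Set $\epsilon^2=D/(216\,T\rho\Gamma)$. Then $\epsilon\le1/(14\ell)\le\kappa/4$ and $K\le36\epsilon^2$. Lemma 4 and (7) give
$$\mathbb EM\ge\frac{mT}{12}-\frac{\ell}{6\rho\Gamma}\mathbb EN .$$
Substituting into (6) and using (5), we obtain
$$\bar R\ge\frac{\theta\rho\epsilon mT}{12}+\theta\Big(1-\frac{\epsilon\ell}{6\Gamma}\Big)\mathbb EN\ge\frac{\theta m}{180}\sqrt{\frac{\rho DT}\Gamma}=m^{2/3-o(1)}\sqrt{nT}.$$

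Now suppose $n\le T<T_0$. By (5), $T_0=nm^{2/3+o(1)}$. The first two terms in Theorem 2 are at least $m^{2/3}\sqrt{nT}$. The third satisfies
$$mn\ge m\sqrt{nT}\sqrt{n/T_0}=m^{2/3-o(1)}\sqrt{nT}.$$
So Theorem 2 covers this range. ∎

## D. Omitted Details for Algorithm 1

*Proof of Lemma 1.* Consider the potential $\sum_j\ln(\lambda_j+1/m)$. Since $\ln(1-z)\le-z$, each deletion decreases it by more than $\delta$. It starts at $m\ln(1+1/m)$ and never falls below $m\ln(1/m)$. There are therefore at most $m\ln(m+1)/\delta=8m^2\ln(m+1)$ deletions.

When the deletions stop, every light item $i$ satisfies
$$\sum_jx_{ij}\le2\delta,\qquad\sum_{j\text{ active}}w_{ij}\le2\delta,\qquad\sum_{j\text{ inactive}}x_{ij}\le\frac{2\delta}m.\tag{8}$$
These follow by bounding $\lambda_j+1/m$ by $2$, $2\lambda_j$ and $2/m$, respectively.

The matrix $\mathbb E[X^1\mid\mathcal V^c]$ is nonnegative and has column sums $1$. Its heavy rows sum to at most $1$, because $X^1$ never repeats a heavy item. Its light rows sum to at most $4\delta\le1$, by (8) and $\mathbb P(\mathcal V^c)\ge1/2$. So it lies in $\mathrm{Conv}(\mathcal X)$.

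Finally, fix a light $i$ and an active $j$, and condition on $X^1_{ij}=1$. A repeated item can arise in two ways.

- The list $X^0$ has item $i$ at an inactive position. By (8), this has conditional probability at most $(2\delta/m)/\lambda_j\le2\delta$.
- For some position $j'$, a position in $J\setminus\{j,j'\}$ draws the item that $X^1$ has at $j'$. Condition further on $X^0$ and that item. By (8), this has probability at most $2\delta$ for each $j'$.

The total is at most $2\delta(m+1)\le1/2$. Including the fair coin gives $y_{ij}\ge x_{ij}/4$. ∎
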